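\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SSE}{\mathrm{SSE}}

\title{Relational Boosted Regression Trees by Polynomial Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cromp, Samadian and Pruhs used tensor sketch to approximate the sum of squared
residuals of a boosted regression tree model over a join, with a number of
SumProd queries that is linear in the size of the model. We give a short,
self-contained proof of their theorem. The residuals are the coefficients of a
polynomial, which we evaluate at random roots of unity, and the error analysis
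consists of squaring this polynomial. The query bounds and accuracy guarantees
are preserved, and the sketch size and runtime are smaller.
\end{abstract}

\section{Introduction}

A relational dataset with $d$ features is given by tables $T_1,\dots,T_\tau$ of
at most $n$ rows each. The training points are the rows of the join
$J=T_1\Join\cdots\Join T_\tau$, of which there can be $n^\tau$. A relational
algorithm trains a model from the tables without listing these rows.

A boosted regression model is a sum of trees, each fitted to the errors of its
predecessors. Suppose that $m\ge1$ trees with at most $L$ leaves each have been
built. If $x_y$ is the label of $x\in J$ and $\hat y_1(x),\dots,\hat y_m(x)$ are
the predictions, the next tree is fitted to the residuals
\[
r_x=x_y-\hat y_1(x)-\cdots-\hat y_m(x).
\]
The greedy algorithm grows this tree from the root. At a node $v$ it tries each
split $x_j\ge\alpha$ of the set $J^{(v)}$ of points that reach $v$, and keeps
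the split of least loss. The loss is a function of the number of points, the
sum of residuals and the sum of squared residuals on each side. The last
quantity is the expensive one, since expanding $r_x^2$ produces a term for every
pair of earlier leaves.

The main theorem of Cromp, Samadian and Pruhs~\cite[Section 3]{CSP} avoids these
pairs. For $\epsilon,\delta\in(0,1)$, it uses a sketch of size $O(K)$, where
$K=(2+3^\tau)/(\epsilon^2\delta)$, and makes three assertions. The runtimes are
for acyclic joins.
\begin{enumerate}
\item[(i)] The sums of squared residuals at a node, grouped by every table, can
be estimated with $O(mL\tau)$ SumProd queries, in time
$O(m^2L\tau d^2nK\log n\log K)$. Each estimate is within a factor $1\pm\epsilon$
with probability at least $1-\delta$.
\item[(ii)] With these estimates, a tree with $L$ leaves is trained using
$O(mL^2\tau)$ queries, in time $O(m^2L^2\tau d^2nK\log n\log K)$.
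\item[(iii)] For $\delta=\Theta(1/(nd))$, the estimates for all candidate splits
of a node are accurate simultaneously with probability $0.99$.
\end{enumerate}
Their proof encodes the leaves as Kronecker products, hashes these into a
polynomial ring, multiplies by the fast Fourier transform, and takes the error
bound from the approximate matrix product theorem for tensor sketch~\cite{ANW}.

We prove (i)--(iii) without these tools. Give each table row a variable, and
give each row of the join the product of the variables of its $\tau$ parts. The
residuals are then the coefficients of a polynomial $P$, which SumProd queries
can evaluate one leaf at a time. At a random point made of roots of unity, the
mean of $|P|^2$ is the sum of the squared coefficients of $P$. The same identity
applied to $P^2$ bounds the variance, because each coefficient of $P^2$ has at
most $2^\tau$ terms. The resulting sketch has size
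$\lceil2^\tau/(\epsilon^2\delta)\rceil$, and the runtimes in (i) and (ii) drop by
a factor of at least $md\log K$.

\subsection{Preliminary}

\subsubsection{FAQs and Relational Algorithms}

For $x\in J$, let $\pi_t(x)$ be its projection onto the features of $T_t$. The
rows $\pi_1(x),\dots,\pi_\tau(x)$ determine $x$. Rows of different tables are
treated as different objects. We assume $n\ge2$ and count arithmetic operations
at unit cost.

A SumProd query is specified by a commutative semiring and a factor $q_t$ for
each table, which maps the rows of $T_t$ into the semiring. When grouped by
$T_i$, it returns
\[
\sum_{x\in J:\ \pi_i(x)=\rho}\ \prod_{t=1}^{\tau}q_t(\pi_t(x))
\qquad\text{for every }\rho\in T_i .
\]
Factors on tables are the usual form of such queries~\cite{FAQ}, and the sketch
of~\cite{CSP} uses them too. Our only semiring is $\C^k$ with coordinatewise
operations. All query counts below hold for arbitrary joins. For the runtimes we
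use the following standard fact~\cite{Yan,FAQ}, proved in
Appendix~\ref{app:db}.

\begin{lemma}\label{lem:query}
On an acyclic join, a grouped SumProd query over $\C^k$ takes time
$O(\tau dnk\log n)$.
\end{lemma}

\subsubsection{Random Phases}

Suppose that every table row $\rho$ has a weight $w(\rho)\in\C^k$. For $x\in J$,
a set $A\subseteq J$ and a real function $f$ on $A$, define
\[
w(x)=\prod_{t=1}^{\tau}w(\pi_t(x)),\qquad Z_A(f)=\sum_{x\in A}f(x)\,w(x).
\]
We call the weights \emph{random phases} if all their coordinates are
independent, uniformly random fourth roots of unity. The next lemma is the whole
error analysis.

\begin{lemma}\label{lem:phase}
Fix $A$ and $f$, and let $U=\sum_{x\in A}f(x)^2$. With random phases,
\[
\Pr\Big[\,\big|\tfrac1k\|Z_A(f)\|_2^2-U\big|>\epsilon U\,\Big]
\le\frac{2^\tau}{k\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Take a variable $z_\rho$ for each table row, and set
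\[
z^x=\prod_{t=1}^{\tau}z_{\pi_t(x)},\qquad P=\sum_{x\in A}f(x)\,z^x .
\]
The coordinates of $Z_A(f)$ are $k$ independent copies of $P(\omega)$, where the
$\omega_\rho$ are independent uniform fourth roots of unity. For
$a,b\in\{0,1,2\}$, the mean of $\omega_\rho^a\,\overline{\omega}_\rho^{\,b}$ is
$1$ if $a=b$ and $0$ otherwise. So for every real polynomial $Q$ of degree at
most two in each variable, we have Parseval's identity:
\begin{equation}\label{eq:parseval}
\E|Q(\omega)|^2=\text{the sum of the squared coefficients of }Q .
\end{equation}

Take $Q=P$. Distinct rows of $J$ have distinct monomials, so
$\E|P(\omega)|^2=U$.

Now take $Q=P^2=\sum_{x,x'\in A}f(x)f(x')\,z^xz^{x'}$. For each table $T_t$, the
monomial $z^xz^{x'}$ determines the two rows $\pi_t(x),\pi_t(x')$ up to their
order. Hence at most $2^\tau$ pairs $(x,x')$ contribute to any one coefficient.
Applying Cauchy--Schwarz to each coefficient gives
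\[
\E|P(\omega)|^4\le2^\tau\sum_{x,x'\in A}f(x)^2f(x')^2=2^\tau U^2 .
\]

Thus $\frac1k\|Z_A(f)\|_2^2$ has mean $U$ and variance at most $2^\tau U^2/k$.
Chebyshev's inequality finishes the proof. (If $U=0$, then $Z_A(f)=0$.)
\end{proof}

Each expectation above involves at most four rows of any table. It is therefore
enough for the phases to be $4$-wise independent within a table, and independent
across tables and coordinates.

\subsection{Related Works}

Single regression trees are trained from aggregate queries in~\cite{LMFAO}.
Boosted trees are treated in~\cite{CSP}, from which we take the problem and the
idea of applying a linear sketch to one leaf at a time. JoinBoost~\cite{JB}
trains boosted trees in SQL, and restricts the allowed splits on schemas with
several fact tables. It uses the classical fact that sums of squares cancel when
least squares splits are compared, as we do in Section~\ref{sec:exact}. The
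polynomial $P$ is a weighted provenance polynomial in the sense of~\cite{GKT}.

Estimating a norm by random signs goes back to~\cite{AMS}, and products of signs
are used for join aggregates in~\cite{DGGR}. Following~\cite{IM}, Braverman et
al.~\cite{BCLMO} bound the variance of product signs with the constant $3^\tau$.
They group pairs of indices as we do. Since a sign squares to $1$, they must
also separate the coordinates in which the two indices agree, and their argument
is considerably longer. The analysis of tensor sketch adds hash collisions to
such a moment estimate~\cite{ANW,PP}.

The estimator and the inequality of Lemma~\ref{lem:phase} are known. Wacker,
Ohana and Filippone~\cite{WOF} obtain the constant $2^\tau$ with complex phases.
Meyer and Avron~\cite{MA} prove sharp and more general variance bounds for trace
estimation, and Sharma et al.~\cite{SKPK} use complex phases in tensor sketch.
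The shortest earlier proofs that we know for general tensors apply Khintchine's
inequality and the triangle inequality in an induction on
$\tau$~\cite{Ahle,WOF}. We replace that induction by a single count. Bounding a
fourth moment by counting the terms in the coefficients of a square is a
classical device for lacunary series; see Rudin~\cite{Rudin}. Our contribution
is the resulting proof of the theorem of~\cite{CSP}, which assumes no sketching
or moment theorem.

Section~\ref{sec:exactall} computes $Z_A(r)$ exactly for arbitrary weights.
Section~\ref{sec:approx} takes the weights to be random phases and deduces
(i)--(iii).

\section{Exact Algorithm}\label{sec:exactall}

\subsection{Weighted Sums of Residuals (Algorithm 1)}

Fix the node $v$. A \emph{slice} is a set
$A=\{x\in J^{(v)}:\pi_i(x)\in S\}$, where $S$ is a set of rows of one table
$T_i$. The \emph{row slices} $\rho\Join J^{(v)}$ are those with $S=\{\rho\}$,
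and there are at most $\tau n$ of them. The set $J^{(v)}$ is a slice. So are
both sides of a candidate split $x_j\ge\alpha$, where $\alpha$ ranges over
column $j$ of one fixed table containing feature $j$. There are at most $nd$
candidate splits.

The path to any node $u$ of any tree confines each feature to an interval. For
$\rho\in T_t$, let $\chi_u(\rho)$ be $1$ if all entries of $\rho$ lie in their
intervals, and $0$ otherwise. Then $\prod_t\chi_u(\pi_t(x))$ is the indicator of
$x\in J^{(u)}$. Let $\ell$ range over the at most $mL$ leaves of the earlier
trees, and let $c_\ell$ be the prediction at $\ell$. By the definition of the
residual,
\begin{equation}\label{eq:leaves}
Z_A(r)=\sum_{x\in A}x_y\,w(x)-\sum_{\ell}c_\ell\sum_{x\in A\cap J^{(\ell)}}w(x).
\end{equation}
Algorithm 1 evaluates \eqref{eq:leaves} term by term for all row slices, and
obtains other slices by addition.

\begin{theorem}\label{thm:sums}
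For any weights in $\C^k$, Algorithm 1 computes $Z_A(r)$ and $Z_A(1)$ for all
row slices and for both sides of all candidate splits, using at most
$(mL+2)\tau$ SumProd queries. On an acyclic join it takes time
$O(mL\tau^2dnk\log n)$.
\end{theorem}

\begin{proof}
Group by a table $T_i$. The query with factors $\chi_v(\rho)w(\rho)$ returns
$Z_A(1)$ for all row slices $A$ of $T_i$. Multiplying the factor of one table
that contains the label by $\rho_y$ gives the first sum in \eqref{eq:leaves}.
The query with factors $\chi_\ell(\rho)\chi_v(\rho)w(\rho)$ gives the sum for
leaf $\ell$. This is at most $mL+2$ queries for each of the $\tau$ tables.

Every slice is a disjoint union of row slices of one table, and $Z_A$ is
additive in $A$. After sorting a table by feature $j$, prefix and suffix sums
therefore give both sides of all splits on $j$.

The intervals of each node are obtained from those of its parent in time $O(d)$.
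A factor then costs $O(d+k)$ per row, and the sorting and summing cost
$O(dnk\log n)$ in total. The runtime follows from Lemma~\ref{lem:query}.
\end{proof}

\subsection{Exact Algorithm for Boosted Trees (Algorithm 2)}\label{sec:exact}

For a slice $A$ let $s_A=\sum_{x\in A}r_x$ and $U_A=\sum_{x\in A}r_x^2$. If $A$
is nonempty, its prediction is $\mu_A=s_A/|A|$, with squared error
\[
\SSE(A)=\sum_{x\in A}(r_x-\mu_A)^2=U_A-s_A^2/|A| .
\]
At each node, Algorithm 2 runs Algorithm 1 with $k=1$ and all weights equal to
$1$. This yields $s_A=Z_A(r)$ and $|A|=Z_A(1)$. Among the splits $(A,B)$ with
two nonempty sides, it picks one that maximizes $s_A^2/|A|+s_B^2/|B|$.

\begin{theorem}\label{thm:exact}
For the least squares loss $\SSE(A)+\SSE(B)$, Algorithm 2 trains an exact greedy
tree with $L$ leaves using $O(mL^2\tau)$ scalar SumProd queries.
\end{theorem}

\begin{proof}
The loss equals $U_{J^{(v)}}-s_A^2/|A|-s_B^2/|B|$, and the first term is the
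same for every split of $v$. The tree has fewer than $2L$ nodes, and
Theorem~\ref{thm:sums} applies to each.
\end{proof}

For this loss, then, training needs no sketch. Estimates of $U_A$ are needed to
report the error, and for losses in which the $U_A$ do not cancel. One such loss
is the unweighted sum $\SSE(A)/|A|+\SSE(B)/|B|$ of the mean squared errors of
the children, which is how the loss is described in~\cite{CSP}.

\section{Approximation Algorithm}\label{sec:approx}

At each node $v$, Algorithm 3 runs Algorithm 1 twice. The first run has unit
weights and gives $|A|$ and $s_A$. The second has fresh random phases in $\C^k$,
and gives the estimates
\[
\widetilde U_A=\tfrac1k\|Z_A(r)\|_2^2 .
\]
As in~\cite{CSP}, the split is chosen by evaluating the loss with
$\widetilde U_A$ in place of $U_A$. Probabilities below are over the phases
drawn at $v$, conditional on all earlier choices. In particular, the residuals
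and the slices are fixed.

\begin{theorem}\label{thm:main}
Let $k=\lceil2^\tau/(\epsilon^2\delta)\rceil$. Algorithm 3 uses $O(mL\tau)$
SumProd queries at node $v$. For each slice $A$, with probability at least
$1-\delta$,
\[
(1-\epsilon)U_A\le\widetilde U_A\le(1+\epsilon)U_A .
\]
\end{theorem}

\begin{proof}
The query count is Theorem~\ref{thm:sums}. The accuracy is
Lemma~\ref{lem:phase} with $f=r$.
\end{proof}

\begin{theorem}\label{thm:tree}
Algorithm 3 trains a tree with $L$ leaves using $O(mL^2\tau)$ SumProd queries.
\end{theorem}

\begin{proof}
There are fewer than $2L$ nodes, each using $O(mL\tau)$ queries.
\end{proof}

\begin{corollary}\label{cor:time}
On an acyclic join, with $k$ as in Theorem~\ref{thm:main}, Algorithm 3 takes
time $O(mL\tau dnK\log n)$ per node and $O(mL^2\tau dnK\log n)$ per tree.
\end{corollary}

\begin{proof}
Drawing the phases and taking the norms costs $O((\tau+d)nk)$, so a node takes
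time $O(mL\tau^2dnk\log n)$ by Theorem~\ref{thm:sums}. Since
$\tau2^{\tau-1}\le(2+1)^\tau$, we have $\tau k\le4K$.
\end{proof}

\begin{theorem}\label{thm:all}
Let $N=n(\tau+2d)$ and $k=\lceil100N2^\tau/\epsilon^2\rceil$. With probability
at least $0.99$, the estimates for all row slices and for both sides of all
candidate splits of $v$ are simultaneously within a factor $1\pm\epsilon$.
Moreover, $\tau k=O(K)$ for $\delta=1/(nd)$, so the runtimes of
Corollary~\ref{cor:time} hold with this value of $\delta$.
\end{theorem}

\begin{proof}
There are at most $N$ such slices. By Lemma~\ref{lem:phase}, each estimate fails
with probability at most $1/(100N)$, and a union bound gives the first claim.
The second follows from $N\le3\tau nd$ and $\tau^22^\tau=O(3^\tau)$.
\end{proof}

This completes the proof of (i)--(iii). We end with two further consequences of
Lemma~\ref{lem:phase}. The first is the usual median-of-means
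improvement~\cite{AMS}. The second gives a guarantee on the split itself for the
unweighted loss.

\begin{corollary}
If $\widetilde U_A$ is replaced by a median of independent estimates, the
simultaneous guarantee of Theorem~\ref{thm:all} holds with
$k=O(2^\tau\epsilon^{-2}\log N)$.
\end{corollary}

\begin{proof}
Let $g$ be the least odd integer with $2^g\ge100N$, and use $g$ blocks of
$\lceil16\cdot2^\tau/\epsilon^2\rceil$ coordinates. Each block fails with
probability at most $1/16$. The median fails only if at least $g/2$ blocks do,
which has probability at most $2^g16^{-g/2}=2^{-g}$. Take a union bound over the
slices.
\end{proof}

\begin{corollary}
With $k$ as in Theorem~\ref{thm:all} and no further queries, one can choose a
split of $v$ whose loss $\SSE(A)/|A|+\SSE(B)/|B|$ is at most
$\frac{1+\epsilon}{1-\epsilon}$ times the minimum, with probability at least
$0.99$.
\end{corollary}

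\begin{proof}
The mean $\mu_A$ does not depend on the phases, and
$Z_A(r-\mu_A)=Z_A(r)-\mu_AZ_A(1)$ is available from Algorithm 1. Apply
Lemma~\ref{lem:phase} with $f=r-\mu_A$ to each of the at most $2nd$ nonempty
sides. With probability at least $0.99$, every $\SSE(A)$, and hence the loss of
every split, is estimated within a factor $1\pm\epsilon$. Choose the split of
least estimated loss.
\end{proof}

\appendix
\section{Database Background}\label{app:db}

\begin{definition}[Join]
A table is a finite set of rows over a set of features. The join
$T_1\Join\cdots\Join T_\tau$ consists of all assignments $x$ of values to the
features such that $\pi_t(x)\in T_t$ for every $t$.
\end{definition}

\begin{definition}[Acyclic Join]
A join is acyclic if it has a \emph{join tree}. This is a tree whose vertices
are the tables, in which the tables containing any given feature form a
connected subtree.
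\end{definition}

This is equivalent to the definition by repeated deletion of columns and tables
used in~\cite{CSP}; see~\cite{BFMY}. A join tree depends only on the schema, and
we take one as given.

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Root the join tree at the table by which the query is grouped. By the
connectivity condition, a choice of one row from each table forms a row of $J$
exactly when the rows of adjacent tables agree on their shared features. Working
up from the leaves, compute for each $\rho\in T_t$
\[
M(\rho)=q_t(\rho)\prod_{T_c\text{ a child of }T_t}\ \
\sum_{\sigma\in T_c\text{ agreeing with }\rho}M(\sigma).
\]
By distributivity, $M(\rho)$ is the sum of the products of factors over all
consistent extensions of $\rho$ to the subtree of $T_t$. The values at the root
therefore answer the query. For each of the $\tau-1$ edges, sort the two tables
on their shared features in time $O(dn\log n)$. One scan then finds all the
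inner sums and multiplies them in, using $O(n)$ operations in $\C^k$. The total
time is $O(\tau n(d\log n+k))$.
\end{proof}

\end{document}
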